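# Global Convergence of Midpoint Policy Iteration for Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Midpoint policy iteration for the linear quadratic regulator is known to converge cubically near the optimal gain, and it has been conjectured to converge from every stabilizing gain. We disprove the conjecture: on an open set of discrete-time problems and stabilizing initial gains, the method converges to a *destabilizing* gain. We then show that holding one curvature matrix fixed within each iteration repairs the method at no extra cost. The repaired method preserves stability, decreases the value matrix monotonically, and satisfies an explicit *global* cubic error bound whose constant depends on neither the dimension nor the initial gain. The original method is shown to converge globally in continuous time. In discrete time it converges under fast sampling and on explicit sublevel sets of the cost. Convergence persists in the model-free setting on one sufficiently long, finite rollout.

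## 1. Introduction

The linear quadratic regulator (LQR) is a standard test of what can be guaranteed about learning-based control. One family of methods fits a model and solves the resulting Riccati equation (Mania et al., 2019). A second searches directly over feedback gains (Fazel et al., 2018; Bu et al., 2019). A third alternates between estimating a value function and improving the policy (Bradtke et al., 1994; Krauth et al., 2019; Pang and Jiang, 2021; Yao and Zhu, 2026). This paper concerns the third family. Its intermediate policies may be run on the plant, so their stability matters as well as their limit.

Policy iteration is Newton's method for the Bellman equation (Puterman and Brumelle, 1979). For LQR it preserves stability and converges from every stabilizing gain, at a quadratic rate (Kleinman, 1968; Hewer, 1971). Less is known about its higher-order relatives. Hernández-Verón and Romero (2018) give a local analysis of high-order schemes built from Lyapunov equations. Accelerated fixed-point iterations reach any prescribed order (Chiang, 2021), but they operate on the system matrices instead of evaluating policies.

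The closest work is that of Gravell, Shames and Summers (2021). They derived midpoint policy iteration (MPI) from the midpoint Newton method (Traub, 1964; Homeier, 2004) and gave a model-free version. Their Proposition 1 asserts cubic convergence from an unspecified neighborhood of the optimal gain. Their Proposition 2 transfers this to the infinite-data limit. From experiments, they conjectured that every stabilizing initial gain leads to the optimum, and that the midpoint and standard methods have the same limit on a fixed off-policy rollout. We know of no earlier resolution of either question.

The classical argument does not apply because a midpoint iterate need not be the value matrix of any policy. It need not even be positive semidefinite. We use instead the combination of *one third of the Newton iterate and two thirds of the midpoint iterate* as a Lyapunov matrix. This choice was suggested by Wilson's (1969) positive-realness argument for Newton's method in spectral factorization; see also Whittle and Komarova (1988). The contributions are:

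1. A frozen-curvature version of MPI, using the same two Lyapunov solves per iteration, converges monotonically and cubically from every stabilizing gain. It needs no line search or acceptance test (Proposition 1).
2. The unmodified method converges globally in continuous time, where it is Halley's method for the Riccati equation (Proposition 2). In discrete time it converges under fast sampling (Corollary 1) and on explicit sublevel sets (Proposition 3).
3. Stability and cubic convergence hold on a finite off-policy rollout, with the same limit as standard approximate policy iteration (Proposition 4).
4. Both conjectures are false for the unmodified discrete-time method (Proposition 5), so some modification or restriction is necessary.

These results concern where the midpoint method works. We claim no advantage in operation count over standard policy iteration, two steps of which also use two Lyapunov solves.

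## 2. Preliminaries

| Symbol | Meaning |
|---|---|
| $\mathbb S^n$ | Real symmetric $n\times n$ matrices |
| $\succeq,\ \succ$ | Semidefinite and definite order |
| $\lVert\cdot\rVert$ | Spectral norm, or Euclidean norm of a vector |
| $\langle Z\rangle_G$ | $Z^\top GZ$ |
| $H[K]$ | $\begin{bmatrix}I&K^\top\end{bmatrix}H\begin{bmatrix}I&K^\top\end{bmatrix}^\top$ for $H\in\mathbb S^{n+m}$, $K\in\mathbb R^{m\times n}$ |
| $H_{xx},H_{ux},H_{uu}$ | State and input blocks of $H\in\mathbb S^{n+m}$ |
| $\operatorname{svec},\ \operatorname{smat}$ | Isometric vectorization of symmetric matrices, and its inverse |

The LQR problem is to minimize the long-run average of $\mathbb E\,z_t^\top Qz_t$, where $z_t=(x_t,u_t)\in\mathbb R^{n+m}$, subject to
$$x_{t+1}=Ax_t+Bu_t+w_t .$$
The noise is i.i.d. with mean zero and covariance $W$. Unless stated otherwise, $(A,B)$ is stabilizable and $Q\succ0$. A gain $K$ is *stabilizing* if $A+BK$ is Schur stable. Define
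$$\mathcal L(P)=\begin{bmatrix}A&B\end{bmatrix}^\top P\begin{bmatrix}A&B\end{bmatrix},\qquad \mathcal H(P)=Q+\mathcal L(P),$$
and
$$
\begin{aligned}
\mathcal B(P,K)&=\mathcal H(P)[K]-P, & \mathcal E(P,K)&=\mathcal H_{uu}(P)K+\mathcal H_{ux}(P),\\
\mathcal K(P)&=-\mathcal H_{uu}(P)^{-1}\mathcal H_{ux}(P), & \mathcal R(P)&=\mathcal B(P,\mathcal K(P)).
\end{aligned}
$$
Thus $\mathcal B$ is the Bellman residual, $\mathcal K$ the greedy gain, and $\mathcal R$ the Riccati operator. Both $\mathcal B$ and $\mathcal E$ are affine in $P$.

Write $\mathcal S_K(S)$ for the solution of the Lyapunov equation $X=\mathcal L(X)[K]+S$, whenever this equation is uniquely solvable. The value matrix of $K$ is $V_K=\mathcal S_K(Q[K])$. For stabilizing $K$,
$$\mathcal S_K(S)=\sum_{t\ge0}\langle (A+BK)^t\rangle_S ,$$
so $\mathcal S_K$ preserves the semidefinite order.

We use the standard fact that $\mathcal R$ has exactly one root $P^*$ whose gain $K^*=\mathcal K(P^*)$ is stabilizing. This gain is optimal, and $P^*=V_{K^*}\succ0$ (Anderson and Moore, 2007). Put $N^*=\mathcal H_{uu}(P^*)$.

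The operator definitions make sense for *any* affine map $\mathcal H=Q+\mathcal L$ from $\mathbb S^n$ to $\mathbb S^{n+m}$. Identities (1)–(4) below hold in that generality whenever the inverses exist. We will use this for continuous-time problems and for operators estimated from data.

### 2.1. Derivative of the Riccati operator

The derivative of $\mathcal B(P,\cdot)$ vanishes at $\mathcal K(P)$. The chain rule therefore gives
$$\mathcal R'(P)X=\mathcal L(X)[\mathcal K(P)]-X,\qquad \mathcal R'(P)^{-1}=-\mathcal S_{\mathcal K(P)}. \tag{1}$$

### 2.2. Identities

Direct expansion gives the identities behind the arguments of Kleinman and Hewer:
$$\mathcal B(P,K+Z)=\mathcal B(P,K)+Z^\top\mathcal E(P,K)+\mathcal E(P,K)^\top Z+\langle Z\rangle_{\mathcal H_{uu}(P)}, \tag{2}$$
$$\mathcal B(P,K)=\mathcal R(P)+\langle K-\mathcal K(P)\rangle_{\mathcal H_{uu}(P)}, \tag{3}$$
$$V_K-P=\mathcal S_K(\mathcal B(P,K)). \tag{4}$$
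Since $Q[K]\succ0$, Lyapunov's theorem together with (3) and (4) yields
$$Y\succeq0,\quad \mathcal B(Y,K)\preceq0\quad\Longrightarrow\quad K\text{ is stabilizing and }P^*\preceq V_K\preceq Y. \tag{5}$$

## 3. Generic Newton methods

### 3.1. Midpoint Newton method

For an equation $f(y)=0$, the Newton iterate $y^N$ and the midpoint iterate $y^+$ are
$$y^N=y-f'(y)^{-1}f(y),\qquad y^+=y-f'\!\left(\tfrac12(y+y^N)\right)^{-1}f(y). \tag{6}$$
If $f$ is quadratic, the second derivative operator being inverted equals $f'(y)+\frac12f''(y)(y^N-y)$, so (6) is Halley's method. Section 6 needs the following scalar case.

**Lemma 1.** *Let $f(y)=(y-a)(y-b)/y$ with $0<a<b$. From any $y_0\in(0,a]$, the iterates and midpoints of (6) stay in $(0,a]$, and the iterates converge to $a$.*

*Proof.* The point $a$ is fixed, so let $0<y<a$. The derivative $f'(y)=1-ab/y^2$ is negative and increasing on $(0,a]$, and $f(y)=(y-a)f'(\sqrt{ay})$. Moreover,
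$$0<y^N-y=\frac{(a-y)\,y\,(b-y)}{ab-y^2}\le\frac{(a-y)y}{a}\le2(\sqrt{ay}-y).$$
The last inequality reduces to $t(1+t)\le2$ for $t=\sqrt{y/a}$. Hence the midpoint $y^M$ lies in $(y,\sqrt{ay}]$, and
$$y^+-y=(a-y)\frac{f'(\sqrt{ay})}{f'(y^M)}\in(0,a-y].$$
The iterates increase to a fixed point in $(0,a]$, which must be $a$. ∎

### 3.2. Perturbation of a convergent iteration

The next lemma is a standard continuity argument.

**Lemma 2.** *Let $\Phi(y,\theta)$ be continuously differentiable on an open set, with a family of fixed points $\bar y(\theta)$ that is continuous near $\theta_0$. Suppose $\partial_y\Phi(\bar y(\theta_0),\theta_0)=0$ and the orbit $y_{k+1}=\Phi(y_k,\theta_0)$ converges to $\bar y(\theta_0)$. Let $\varepsilon>0$. For all $(y_0',\theta)$ sufficiently close to $(y_0,\theta_0)$, the orbit $y'_{k+1}=\Phi(y'_k,\theta)$ is defined, converges to $\bar y(\theta)$, and satisfies $\sup_k\|y_k'-y_k\|\le\varepsilon$.*

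*Proof.* Choose $r\le\varepsilon/4$ and a neighborhood of $\theta_0$ on which $\|\bar y(\theta)-\bar y(\theta_0)\|\le r$, and on which $\|\partial_y\Phi\|\le\frac12$ within distance $3r$ of $\bar y(\theta_0)$. Then $\Phi(\cdot,\theta)$ contracts the ball of radius $2r$ about $\bar y(\theta)$ toward its center.

Choose $k_0$ with $\|y_k-\bar y(\theta_0)\|<r$ for $k\ge k_0$. The first $k_0$ steps depend continuously on $(y_0',\theta)$. For small perturbations they are defined, change by at most $\varepsilon$, and end in that ball. Afterwards the two orbits are within $4r$ of each other. ∎

## 4. Exact midpoint policy iteration

MPI starts from $P_0=V_{K_{\rm init}}$, where $K_{\rm init}$ is stabilizing, and applies (6) to $\mathcal R$. By (1) and (4), the Newton iterate from $P$ is $V_{\mathcal K(P)}$. Algorithm 1 of Gravell et al. (2021) is therefore
$$K_k=\mathcal K(P_k),\qquad L_k=\mathcal K\!\left(\tfrac12(P_k+V_{K_k})\right),\qquad P_{k+1}=P_k+\mathcal S_{L_k}(\mathcal R(P_k)). \tag{7}$$
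Standard policy iteration (PI) is $K_{k+1}=\mathcal K(V_{K_k})$.

We rewrite (7) as an update of the gain. Given $K$, let $N=\mathcal H_{uu}(V_K)$. For symmetric weights $G$ and $G^+$, consider
$$
\begin{aligned}
L&=K-(G+N)^{-1}\mathcal E(V_K,K),\\
P^+&=\mathcal S_L\big(Q[L]-\langle L-K\rangle_G\big),\\
K^+&=L-(G^+)^{-1}\mathcal E(P^+,L).
\end{aligned} \tag{8}
$$
MPI is the case $G=\mathcal H_{uu}(P_k)$, $G^+=\mathcal H_{uu}(P_{k+1})$. Indeed, the first line then says $\mathcal E(P_k,L)+\mathcal E(V_K,L)=0$. The second follows from (3) and (4). The third says $K^+=\mathcal K(P^+)$.

MPI thus uses three different curvature matrices in each iteration. Our modification is to take $G=G^+=N$.

> **Algorithm 1: Frozen-curvature midpoint policy iteration (FMPI)**
>
> **Input:** $A,B,Q$ and a stabilizing gain $K_0=K_{\rm init}$. For $k=0,1,\dots$:
>
> 1. Solve for $V_{K_k}$ and set $N_k=\mathcal H_{uu}(V_{K_k})$.
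> 2. Set $L_k=\frac12\big(K_k+\mathcal K(V_{K_k})\big)$.
> 3. Solve for $P_{k+1}=\mathcal S_{L_k}\big(Q[L_k]-\langle L_k-K_k\rangle_{N_k}\big)$.
> 4. Set $K_{k+1}=L_k-N_k^{-1}\mathcal E(P_{k+1},L_k)$.

### 4.1. A Lyapunov matrix for the midpoint step

**Lemma 3.** *In (8), let $K$ be stabilizing and $G\succ0$. Put*
$$D=L-K,\qquad N^+=\mathcal H_{uu}(P^+),\qquad Y=\tfrac13V_K+\tfrac23P^+ .$$
*Then $L$ is stabilizing, $3\mathcal B(Y,L)=-\langle D\rangle_N$, and*
$$V_K-P^+=\mathcal S_L(\langle D\rangle_{3G+N}),\qquad P^*\preceq V_L\preceq Y\preceq V_K. \tag{9}$$
*If $G^+$ is invertible and $C=K^+-L$, then*
$$3\mathcal B(Y,K^+)=-\langle D\rangle_N-D^\top GC-C^\top GD-\langle C\rangle_{4G^+-2N^+-N}. \tag{10}$$
*If $G=G^+=N$, then $K^+$ is stabilizing and $V_{K^+}\preceq Y$.*

*Proof.* We have $\mathcal B(V_K,K)=0$ and $\mathcal E(V_K,K)=-(G+N)D$. By (2),
$$\mathcal B(V_K,L)=-\langle D\rangle_{2G+N},\qquad \mathcal E(V_K,L)=-GD.$$
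So $L$ is stabilizing by (5), and $P^+$ is defined. Its definition says $\mathcal B(P^+,L)=\langle D\rangle_G$. Averaging gives $3\mathcal B(Y,L)=-\langle D\rangle_N$. Applying (4) with the gain $L$ to $V_K$, $P^+$ and $Y$ gives (9).

Next, $\mathcal E(P^+,L)=-G^+C$. Expanding about $L$ with (2),
$$
\begin{aligned}
\mathcal B(V_K,K^+)&=-\langle D\rangle_{2G+N}-D^\top GC-C^\top GD+\langle C\rangle_N,\\
\mathcal B(P^+,K^+)&=\langle D\rangle_G-\langle C\rangle_{2G^+-N^+}.
\end{aligned}
$$
The first line plus twice the second is (10). When $G=G^+=N$, the cross terms complete a square:
$$3\mathcal B(Y,K^+)=-\langle D+C\rangle_N-2\langle C\rangle_{N-N^+}.$$
By (9), $P^+\preceq V_K$, so $N^+\preceq N$ and the right side is negative semidefinite. Since $Y\succeq P^*\succ0$, (5) applies. ∎

### 4.2. Global cubic convergence

Let $\kappa$ be the least number with $\operatorname{diag}(P^*,0)\preceq\kappa Q$. Then $1\le\kappa\le\|P^*\|/\lambda_{\min}(Q)$, and $P^*\preceq\kappa\,Q[K]$ for every $K$. We measure errors by
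$$e(K)=\big\|(P^*)^{-1/2}(V_K-P^*)(P^*)^{-1/2}\big\|,\qquad \|Z\|_*=\big\|(N^*)^{1/2}Z(P^*)^{-1/2}\big\|.$$

**Proposition 1.** *Run Algorithm 1 from any stabilizing gain, and put $e_k=e(K_k)$. For every $k\ge0$, the gains $K_k$ and $L_k$ are stabilizing, $P^*\preceq V_{K_{k+1}}\preceq V_{K_k}$, and*
$$e_{k+1}\le\min\Big\{\Big(1-\frac{2}{3\kappa}\Big)e_k,\ \ 16\kappa^2e_k^3\Big\}. \tag{11}$$
*Moreover, $K_k\to K^*$, and for every $k\ge0$,*
$$\|K_{k+1}-K^*\|_*\le4\kappa^{5/2}(1+e_0)^{3/2}\,\|K_k-K^*\|_*^3. \tag{12}$$

*Proof.* Stability and monotonicity follow from Lemma 3 by induction.

*Normalization.* Substitute $x=(P^*)^{-1/2}\tilde x$ and $u=K^*x+(N^*)^{-1/2}\tilde u$. The algorithm commutes with this substitution, and $e$ and $\kappa$ are unchanged. We may thus assume
$$P^*=I,\qquad K^*=0,\qquad \mathcal H(I)=I_{n+m},\qquad \|\cdot\|_*=\|\cdot\|.$$
Then $\mathcal L(I)=I-Q$, so $\|[A\ \ B]\|\le1$ and $\|A\|^2\le1-1/\kappa$. For stabilizing $K$, (3), (4) and $I\preceq\kappa Q[K]$ give
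$$V_K-I=\mathcal S_K(K^\top K),\qquad \mathcal S_K(I)\preceq\kappa V_K. \tag{13}$$
Hence
$$\|K\|^2\le e(K)\le\kappa\,(1+e(K))\,\|K\|^2. \tag{14}$$
Fix one iteration, use the notation of Lemma 3, and put $X=V_K-I$ and $e=\|X\|$.

*Linear bound.* Since $2D=\mathcal K(V_K)-K$, identity (3) gives $\langle D\rangle_{4N}=-\mathcal R(V_K)$. Also $\mathcal S_L(S)\succeq S$ for $S\succeq0$. By (9), and then (3),
$$V_{K^+}\preceq Y\preceq V_K+\tfrac23\mathcal R(V_K)\preceq V_K+\tfrac23\mathcal B(V_K,0)=I+\tfrac13X+\tfrac23A^\top XA.$$
Taking norms gives $e(K^+)\le(1-\frac2{3\kappa})e$.

*Cubic bound.* If $e>\frac14$, then $16\kappa^2e^3>e\ge e(K^+)$. So assume $e\le\frac14$. Fix a unit vector $x$, let $x_t=(A+BL)^tx$, and define $a,b,c\ge0$ by
$$a^2=\sum_t\|Lx_t\|^2,\qquad b^2=\sum_t\|Dx_t\|^2,\qquad c=\sum_t\langle Dx_t\rangle_N.$$
Since $N=I+B^\top XB$, we have $b^2\le c\le(1+e)b^2$. Equations (8), (9) and (13) give
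$$x^\top(P^+-I)x=a^2-c,\qquad x^\top Xx=a^2+3c\le e.$$
Thus $b^2\le e/3$, and $a+b\le\sqrt{4e/3}$ by Cauchy–Schwarz.

The matrix $L+D=\mathcal K(V_K)=-N^{-1}B^\top XA$ has norm at most $e$. By (13) and $V_L\preceq V_K$, we have $\sum_t\|x_t\|^2\le\kappa(1+e)$. The triangle inequality in $\ell^2$ therefore gives $|a-b|\le e\sqrt{\kappa(1+e)}$. Consequently
$$|a^2-c|\le(a+b)|a-b|+eb^2\le\Big(\sqrt{\tfrac53}+\tfrac16\Big)\sqrt\kappa\,e^{3/2}.$$
As $x$ was arbitrary, $\|P^+-I\|\le\frac32\sqrt\kappa\,e^{3/2}$.

In these coordinates $\mathcal E(P^+,L)=L+B^\top(P^+-I)(A+BL)$. Step 4 becomes
$$K^+=N^{-1}B^\top\big(XBL-(P^+-I)(A+BL)\big).$$
By (14), $\|L\|^2\le e(L)\le e$, and hence $\|A+BL\|^2\le1+e\le\frac54$. Therefore
$$\|K^+\|\le e^{3/2}+\tfrac32\sqrt{\tfrac54}\,\sqrt\kappa\,e^{3/2}\le3\sqrt\kappa\,e^{3/2}.$$
Using (14) with $e(K^+)\le\frac14$ gives $e(K^+)\le\frac54\cdot9\,\kappa^2e^3\le16\kappa^2e^3$. This proves (11).

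Finally, (11) and (14) give $K_k\to0$ and
$$\|K_{k+1}\|\le4\kappa e_k^{3/2}\le4\kappa\big(\kappa(1+e_0)\big)^{3/2}\|K_k\|^3.\qquad∎$$

In particular, $4\kappa e_k\le\frac12$ once $k\ge\frac32\kappa\log(8\kappa e_0)$. After $j$ further iterations, $4\kappa e_{k+j}\le2^{-3^j}$.

### 4.3. Local order and robustness

In this subsection $\mathcal H$ is any affine map. Call a root $\bar P$ of $\mathcal R$ *regular* if $\bar N=\mathcal H_{uu}(\bar P)$ and $\mathcal R'(\bar P)$ are invertible. Its gain $\bar K=\mathcal K(\bar P)$ need not be stabilizing. By the implicit function theorem, a regular root has a unique regular continuation to nearby $\mathcal H$.

The *state* of MPI is $P_k$, and the state of PI or FMPI is $K_k$. Convergence to a root, and its order, always refer to the state. For MPI, part (a) below is the known local order of the midpoint method (Homeier, 2004).

**Lemma 4.** *(a) At a regular root, PI converges locally with order at least two, and MPI and FMPI with order at least three.*

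*(b) Suppose one of these methods is well defined from $K_{\rm init}$ and converges to a regular root. After any sufficiently small perturbation of $(\mathcal H,K_{\rm init})$, it is still well defined and converges to the continued root, with the order in (a). The change in the gains tends to zero with the perturbation, uniformly in $k$.*

*Proof.* (a) Let $\epsilon$ be the error in the state, and let $Z=K-\bar K=O(\epsilon)$. By (3) and (4), $V_K-\bar P=\mathcal S_K(\langle Z\rangle_{\bar N})=O(\epsilon^2)$. This proves the claim for PI, and gives
$$N=\bar N+O(\epsilon^2),\qquad \mathcal E(V_K,K)=\bar NZ+O(\epsilon^2).$$
Both midpoint methods have $G=\bar N+O(\epsilon)$. So $L-K=-\frac12Z+O(\epsilon^2)$ and $L-\bar K=\frac12Z+O(\epsilon^2)$. It follows that
$$P^+-\bar P=\mathcal S_L\big(\langle L-\bar K\rangle_{\bar N}-\langle L-K\rangle_G\big)=O(\epsilon^3),$$
which proves the claim for MPI. For FMPI, $\mathcal E(P^+,L)=\bar N(L-\bar K)+O(\epsilon^3)$, so
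$$K^+-\bar K=(I-N^{-1}\bar N)(L-\bar K)+O(\epsilon^3)=O(\epsilon^3).$$

(b) The update and the gains are smooth in the state and in $\mathcal H$ wherever the inverses exist. By (a), the continued root is a fixed point at which the derivative of the update vanishes. The initial state is continuous in $(\mathcal H,K_{\rm init})$. Apply Lemma 2, then (a). ∎

### 4.4. The unmodified method

Consider first $\dot x=Ax+Bu$ with cost $\int_0^\infty z^\top Qz\,dt$. Here $Q\succ0$, $(A,B)$ is stabilizable, and stabilizing means that $A+BK$ is Hurwitz. Take
$$\mathcal L(P)=\begin{bmatrix}P+A^\top P+PA&PB\\B^\top P&0\end{bmatrix}. \tag{15}$$
Then $\mathcal R$ is the continuous-time Riccati operator, and $\mathcal S_K(S)=\int_0^\infty\langle e^{(A+BK)t}\rangle_S\,dt$ preserves order for stabilizing $K$. The facts about $P^*$, implication (5) and the proof of Lemma 3 hold unchanged.

**Proposition 2.** *In continuous time, run (7) from any $P_0\in\mathbb S^n$ with $\mathcal K(P_0)$ stabilizing. This includes $P_0=V_{K_{\rm init}}$ for every stabilizing $K_{\rm init}$. Then all $K_k$ and $L_k$ are stabilizing, $V_{K_k}$ decreases to $P^*$, and $P_k\to P^*$ cubically.*

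*Proof.* The second sentence follows from (3) and (5). By (15), $\mathcal H_{uu}\equiv Q_{uu}$, so $G=G^+=N$ automatically. Lemma 3 gives stability and
$$P^*\preceq V_{K_{k+1}}\preceq\tfrac13V_{K_k}+\tfrac23P_{k+1}\preceq V_{K_k}.$$
Thus $V_{K_k}$ decreases to some $\bar P\succeq P^*$, and the same inequalities force $P_k\to\bar P$. Passing to the limit in
$$\mathcal R(P_k)=-\mathcal R'\big(\tfrac12(P_k+V_{K_k})\big)(P_{k+1}-P_k)$$
gives $\mathcal R(\bar P)=0$. By (3), $\mathcal B(\bar P,K^*)\succeq0$, so $P^*\succeq\bar P$ by (4). Hence $\bar P=P^*$, and Lemma 4(a) gives the rate. ∎

**Corollary 1.** *Fix a continuous-time problem and any stabilizing $K_{\rm init}$. Consider discrete-time problems with*
$$A_\tau=I+\tau A+o(\tau),\qquad B_\tau=\tau B+o(\tau),\qquad Q_\tau=\tau Q+o(\tau),$$
*as produced by Euler or zero-order-hold sampling. For all sufficiently small $\tau>0$, MPI from $K_{\rm init}$ produces only stabilizing gains and converges cubically to the optimal solution.*

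*Proof.* Let $\mathcal H_\tau$ be the operator of the sampled problem, and set
$$\tilde{\mathcal H}_\tau(P)=\operatorname{diag}(P,0)+\tau^{-1}\big(\mathcal H_\tau(P)-\operatorname{diag}(P,0)\big).$$
Replacing $\mathcal H_\tau$ by $\tilde{\mathcal H}_\tau$ divides $\mathcal B$ and $\mathcal R$ by $\tau$ and leaves the iterates unchanged. As $\tau\to0$, $\tilde{\mathcal H}_\tau$ tends to the continuous-time operator.

By Proposition 2 and Lemma 4(b), for small $\tau$ the iterates converge cubically to a root, and all gains lie in a fixed compact set on which $A+BK$ is Hurwitz. On that set, $A_\tau+B_\tau K=I+\tau(A+BK+o(1))$ is Schur stable for small $\tau$. The limiting gain is thus stabilizing, so the root is the optimal one. ∎

We return to general discrete-time problems. Fix $\Omega\succ0$. For stabilizing $K$, define
$$J(K)=\operatorname{Tr}(\Omega V_K),\qquad \Sigma_K=\sum_{t\ge0}(A+BK)^t\,\Omega\,\big((A+BK)^\top\big)^t .$$
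Then $\operatorname{Tr}(\Omega\,\mathcal S_K(S))=\operatorname{Tr}(\Sigma_KS)$.

Let $\mathbb K$ be the set of stabilizing gains with $J(K)\le J(K_{\rm init})$. It is compact: $Q[K]\preceq V_K$ shows that the pairs $(K,V_K)$ are bounded, and (5) applies to their limits. Let $\chi\ge1$ and $\eta\ge0$ be the least numbers with
$$\Sigma_K\preceq\chi\,\Sigma_{K'},\qquad \mathcal H_{uu}(V_K)\preceq(1+\eta)N^*\qquad\text{for all }K,K'\in\mathbb K.$$

**Proposition 3.** *If $\chi\eta\le\frac13$, then MPI from $K_{\rm init}$ is well defined, all $K_k$ and $L_k$ lie in $\mathbb K$, and*
$$J(K_{k+1})-J(K^*)\le\Big(1-\frac1{7\chi}\Big)\big(J(K_k)-J(K^*)\big). \tag{16}$$
*Moreover, $P_k\to P^*$ cubically.*

*Proof.* We combine (10) with the cost-difference and continuation arguments of Fazel et al. (2018). Note that $\eta\le\frac13$. We prove by induction that
$$K_k\in\mathbb K,\qquad (1-\tfrac\eta2)N^*\preceq\mathcal H_{uu}(P_k)\preceq(1+\eta)N^*.$$
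For $k=0$ this follows from (3) and (5). Assume it at step $k$, and use Lemma 3 with $K=K_k$ and $G=\mathcal H_{uu}(P_k)$.

*Curvature.* By (9), $L\in\mathbb K$ and
$$\tfrac32P^*-\tfrac12V_K\preceq P^+\preceq V_K. \tag{17}$$
Hence $(1-\frac\eta2)N^*\preceq N^+\preceq(1+\eta)N^*$, as required, and $G^+=N^+$ is invertible. Also
$$U:=2N^+-N\succeq3N^*-2N\succeq(1-2\eta)N^*\succ0.$$

*Descent.* If $D=0$, then $P^+=V_K$ and $K^+=K=\mathcal K(V_K)$, so $K=K^*$ and the step is trivial. Otherwise $g:=\operatorname{Tr}(\Sigma_L\langle D\rangle_{N^*})>0$. Completing the square in $C$ in (10) gives
$$3\mathcal B(Y,K^+)\preceq\langle D\rangle_{GU^{-1}G-N}\preceq\Big(\frac{(1+\eta)^2}{1-2\eta}-1\Big)\langle D\rangle_{N^*}\preceq13\eta\,\langle D\rangle_{N^*}.$$
The map $\mathcal B(Y,\cdot)$ is convex in the semidefinite order, and $\mathcal B(Y,L)\preceq0$. So the final bound holds at every $K^s=L+sC$ with $s\in[0,1]$.

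Since $3G+N\succeq\frac72N^*$, (9) gives $\operatorname{Tr}(\Omega Y)\le J(K)-\frac73g$. Whenever $K^s\in\mathbb K$, (4) now yields
$$J(K^s)=\operatorname{Tr}(\Omega Y)+\operatorname{Tr}\big(\Sigma_{K^s}\mathcal B(Y,K^s)\big)\le J(K)-\tfrac73g+\tfrac{13}3\chi\eta\,g\le J(K)-\tfrac89g.$$
The set $\{s\in[0,1]:K^s\in\mathbb K\}$ contains $0$ and is closed. It is relatively open because this decrease is strict. So it contains $1$, which completes the induction.

*Rate.* By (3) and (8), $-\mathcal R(V_K)=\langle D\rangle_{GN^{-1}G+2G+N}\preceq6\langle D\rangle_{N^*}$. By (3) and (4),
$$J(K)-J(K^*)=-\operatorname{Tr}\big(\Sigma_{K^*}\mathcal B(V_K,K^*)\big)\le-\operatorname{Tr}\big(\Sigma_{K^*}\mathcal R(V_K)\big)\le6\chi g.$$
Since $\frac8{54}>\frac17$, (16) follows. Hence $V_{K_k}\to P^*$, and $P_k\to P^*$ by (17). Lemma 4(a) gives the order. ∎

For $\Omega=I$, write $J_0=J(K_{\rm init})$. On $\mathbb K$ we have $I\preceq\Sigma_K\preceq J_0I/\lambda_{\min}(Q)$ and $\|V_K-P^*\|\le J_0-J(K^*)$. The hypothesis therefore holds whenever
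$$3\|B\|^2J_0\big(J_0-J(K^*)\big)\le\lambda_{\min}(Q)\,\lambda_{\min}(N^*).$$
This gives an explicit neighborhood of convergence for the algorithm of Gravell et al. (2021).

## 5. Approximate midpoint policy iteration

Now $A$ and $B$ are unknown. One rollout $\mathcal D$ of $\ell$ transitions is collected with $u_t=K_{\rm init}x_t+\xi_t$ and reused in every iteration. We assume that $w_t$ and $\xi_t$ are i.i.d. centered Gaussian sequences with positive definite covariances, independent of each other and of $x_0$. As in Gravell et al. (2021), $W$ is known.

### 5.1. State-action value estimation

Let $\phi_t=\operatorname{svec}(z_tz_t^\top)$. For a gain $K$ and a symmetric penalty $Q'$, the least-squares temporal difference estimate $\hat H=\mathtt{LSTDQ}(\mathcal D,K,Q')$ (Lagoudakis and Parr, 2003; Krauth et al., 2019) solves
$$\sum_{t<\ell}\phi_t\Big(z_t^\top(\hat H-Q')z_t-x_{t+1}^\top\hat H[K]x_{t+1}+\operatorname{Tr}(W\hat H[K])\Big)=0.$$
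When $\Gamma=\sum_{t<\ell}\phi_t\phi_t^\top$ is invertible, this reads $\hat H=Q'+\hat{\mathcal L}(\hat H[K])$, where
$$\hat{\mathcal L}(P)=\operatorname{smat}\Big(\Gamma^{-1}\sum_{t<\ell}\phi_t\big(x_{t+1}^\top Px_{t+1}-\operatorname{Tr}(WP)\big)\Big).$$
Mark with hats the operators built from $\hat{\mathcal H}=Q+\hat{\mathcal L}$. If $\hat{\mathcal S}_K$ exists, the unique solution is
$$\mathtt{LSTDQ}(\mathcal D,K,Q')=Q'+\hat{\mathcal L}\big(\hat{\mathcal S}_K(Q'[K])\big). \tag{18}$$
The data thus enter through one operator that does not depend on the policy. Yao and Zhu (2026) use this kind of reduction, and a perturbation argument, for standard policy iteration in continuous time; see also Pang and Jiang (2021).

### 5.2. Convergence on a fixed rollout

> **Algorithm 2: Approximate FMPI**
>
> **Input:** $\mathcal D$, $Q$, $W$ and $\hat K_0=K_{\rm init}$. For $k=0,1,\dots$:
>
> 1. Compute $\hat H=\mathtt{LSTDQ}(\mathcal D,\hat K_k,Q)$ and set $\hat N=\hat H_{uu}$.
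> 2. Set $\hat L_k=\frac12(\hat K_k-\hat N^{-1}\hat H_{ux})$.
> 3. Compute $\hat H'=\mathtt{LSTDQ}\big(\mathcal D,\hat L_k,\,Q-\operatorname{diag}(\langle\hat L_k-\hat K_k\rangle_{\hat N},0)\big)$.
> 4. Set $\hat K_{k+1}=\hat L_k-\hat N^{-1}(\hat H'_{uu}\hat L_k+\hat H'_{ux})$.

By (18), Algorithm 2 is exactly FMPI for $\hat{\mathcal H}$. Likewise, approximate policy iteration (API) is PI for $\hat{\mathcal H}$.

The same holds for AMPI, the offline form of Algorithm 4 of Gravell et al. (2021). Given $\hat H_k=\hat{\mathcal H}(P_k)$, its second estimate uses the penalty $Q^M=\operatorname{diag}(\hat H_k[\hat K_k],0)-\hat{\mathcal L}(P_k)$ and is then offset by $Q-Q^M$. By (18), the result is $\hat{\mathcal H}(P_{k+1})$ with
$$P_{k+1}=P_k+\hat{\mathcal S}_{\hat L_k}\big(\hat{\mathcal B}(P_k,\hat K_k)\big).$$
On the first pass the residual is zero, so $P_0$ is kept and the gain becomes $\hat{\mathcal K}(P_0)$. Every later pass is (7) for $\hat{\mathcal H}$.

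**Proposition 4.** *Fix any stabilizing $K_{\rm init}$. Almost surely there are a finite $\ell_0$ and gains $\hat K^*_\ell\to K^*$ such that the following hold for every $\ell\ge\ell_0$.*

*(a) Algorithm 2 is well defined, all its gains stabilize the true system, and $\hat K_k\to\hat K^*_\ell$ cubically.*

*(b) API converges to the same gain $\hat K^*_\ell$.*

*(c) If $\chi\eta\le\frac13$, then AMPI produces only stabilizing gains and converges cubically, with limiting gain $\hat K^*_\ell$.*

*Proof.* Up to a geometrically decaying transient, $(z_t,w_t)$ is a stationary ergodic Gaussian process. The stationary covariance of $z_t$ is nonsingular, so no nonzero quadratic form in $z_t$ vanishes almost surely. Hence $\Gamma/\ell$ converges almost surely to a positive definite matrix. For fixed $P$,
$$x_{t+1}^\top Px_{t+1}-\operatorname{Tr}(WP)-z_t^\top\mathcal L(P)z_t=2w_t^\top P(Ax_t+Bu_t)+w_t^\top Pw_t-\operatorname{Tr}(WP),$$
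which has mean zero given $z_t$. The ergodic theorem, applied to a basis of $\mathbb S^n$, gives $\hat{\mathcal L}\to\mathcal L$ almost surely.

The root $P^*$ is regular. Let $\hat K_\ell^*$ be the gain of its continuation to $\hat{\mathcal H}$. Exact FMPI converges to this root by Proposition 1, exact PI by Hewer (1971), and exact MPI by Proposition 3 when $\chi\eta\le\frac13$. In each case the gains and their limit form a compact subset of the open set of stabilizing gains. Lemma 4(b) gives all three claims. ∎

## 6. A counterexample

Consider the open-loop stable system
$$A=\begin{bmatrix}\frac12&0&0&0\\0&0&0&0\\60&0&0&0\\0&6&0&0\end{bmatrix},\qquad B=\begin{bmatrix}1&0&0\\0&1&0\\0&1&0\\0&0&1\end{bmatrix}.$$
Let $Q^0=\operatorname{diag}(0,0,0,0,7,1,1)$ and $\Pi=\operatorname{diag}(2,\frac12,10^{-4},10^{-4})$, and set
$$Q=Q^0+\operatorname{diag}(\Pi,0)-\mathcal L(\Pi).$$
The initial gain, with exact decimals, is
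$$K_{\rm init}=\begin{bmatrix}-0.499+\sqrt{71.2535/3500}&0&0&0\\-3&0&1/\sqrt{20}&0\\0&-3&0&1/\sqrt2\end{bmatrix}.$$

**Proposition 5.** *Here $Q\succ0$ and $K_{\rm init}$ is stabilizing. MPI is well defined at every step and converges cubically to a root whose closed-loop matrix has eigenvalue $2$. Moreover:*

*(a) Convergence to a destabilizing gain occurs on an open neighborhood of $(A,B,Q,K_{\rm init})$. It also occurs with the diagonal penalty $\operatorname{diag}(\varepsilon I_4,7,1,1)$ for all small $\varepsilon>0$.*

*(b) In the setting of Section 5, almost surely for all sufficiently large $\ell$, AMPI converges to a destabilizing gain while API converges to a stabilizing one.*

*Proof.* *Reduction to $Q^0$.* The inequality $(a+b)^2\le2a^2+2b^2$ gives
$$z^\top\mathcal L(\Pi)z\le1.72x_1^2+0.0072x_2^2+4u_1^2+0.5002u_2^2+0.0002u_3^2,$$
where subscripts now denote coordinates. Hence $Q\succeq10^{-4}I$.

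The residual $\mathcal B(P+\Pi,K)$ for $Q$ equals $\mathcal B(P,K)$ for $Q^0$. The two penalties therefore generate the same gains, and their iterates differ by $\Pi$. We compute with $Q^0$.

*Diagonal structure.* Let $K(\mu,\alpha,\beta)$ be the gain
$$u_1=(\mu-\tfrac12)x_1,\qquad u_2=\alpha x_1,\qquad u_3=\beta x_2 .$$
Its closed-loop eigenvalues are $\mu,0,0,0$, so its Lyapunov equation is uniquely solvable when $\mu^2\ne1$. For this gain and $P=\operatorname{diag}(p_1,p_2,p_3,p_4)$,
$$
\begin{aligned}
Q^0[K]&=\operatorname{diag}\big(7(\mu-\tfrac12)^2+\alpha^2,\ \beta^2,\ 0,\ 0\big),\\
\mathcal L(P)[K]&=\operatorname{diag}\big(\mu^2p_1+\alpha^2p_2+(60+\alpha)^2p_3,\ (6+\beta)^2p_4,\ 0,\ 0\big),\\
\mathcal H_{uu}(P)&=\operatorname{diag}(7+p_1,\ 1+p_2+p_3,\ 1+p_4),\\
\mathcal K(P)&=K\Big(\frac{7}{2(7+p_1)},\ \frac{-60p_3}{1+p_2+p_3},\ \frac{-6p_4}{1+p_4}\Big).
\end{aligned}
$$

*Initialization.* Let $P_0=\operatorname{diag}(3493,18,1,1)$. Then $G=\mathcal H_{uu}(P_0)=\operatorname{diag}(3500,20,2)$ and $K_0=\mathcal K(P_0)=K(0.001,-3,-3)$. The formulas above give
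$$-\mathcal R(P_0)=\operatorname{diag}(71.2535,\,0,\,1,\,1)=\langle K_{\rm init}-K_0\rangle_G.$$
By (3), $\mathcal B(P_0,K_{\rm init})=0$. Applying (5) to $P_0+\Pi$ with the penalty $Q$ shows that $K_{\rm init}$ is stabilizing. So $P_0=V_{K_{\rm init}}$ for $Q^0$.

*First iteration.* The Newton iterate is $V_{K_0}=\operatorname{diag}(v,9,0,0)$, where
$$v=\frac{7(0.499)^2+9+81}{1-10^{-6}}\in(91,92).$$
The midpoint is $\operatorname{diag}\big(\frac{3493+v}2,\frac{27}2,\frac12,\frac12\big)$. Hence $L_0=K(\nu,-2,-2)$ with $\nu=7/(3507+v)\in(0.001,0.002)$.

By (8), $P_1=\operatorname{diag}(p,2,0,0)$, where
$$(1-\nu^2)\,p=7(\tfrac12-\nu)^2+4-3500(\nu-0.001)^2-20+4\cdot2 .$$
The first term lies in $(1.73,1.75)$, and $3500(\nu-0.001)^2<0.0035$. So $0.7<7+p<0.8$. Already $A+BK_1$ has the eigenvalue $7/(2(7+p))>4$.

*Later iterations.* Let $P=\operatorname{diag}(p_1,p_2,0,0)$ with $p_2\ge0$ and $y=7+p_1\in(0,\frac74]$. Then $\mathcal H_{uu}(P)\succ0$, and $\mathcal K(P)=K(\mu,0,0)$ with $\mu=7/(2y)\ge2$. Also
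$$\mathcal R(P)=-\operatorname{diag}(f(y),p_2,0,0),\qquad f(y)=\frac{(y-\frac74)(y-7)}{y}.$$
On diagonal matrices, $-\mathcal R'(P)$ multiplies the first entry by $1-\mu^2=f'(y)$ and fixes the others. So MPI sets $p_2$ to zero and applies (6) to $f$.

By Lemma 1, every step is defined and $y_k\to\frac74$. The limit is $\bar P=\operatorname{diag}(-\frac{21}4,0,0,0)$, with gain $K(2,0,0)$. This root is regular, so convergence is cubic by Lemma 4(a).

*Robustness.* Stability of $K_{\rm init}$, and the presence of an eigenvalue outside the closed unit disk, both survive small perturbations. Lemma 4(b), applied at $Q$ and at $Q^0$, proves (a). Applied to $\hat{\mathcal H}\to\mathcal H$, and combined with Proposition 4, it proves (b). ∎

An implementation that rejects Lyapunov equations with unstable closed loops would instead stop at the destabilizing gain $K_1$.

## 7. Conclusions and future work

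The global behavior of midpoint policy iteration depends on how the input curvature $\mathcal H_{uu}$ changes within an iteration. In continuous time it is constant, and the method converges from every stabilizing gain. In discrete time, small changes are tolerated, but large ones can lead to a destabilizing root. Freezing the curvature restores stability and monotonicity, and extends the local cubic rate to the global bound (11).

Three questions remain open. The rollout length $\ell_0$ in Proposition 4 is finite but not quantified. We do not know whether the unmodified method can fail with a single input or with fewer than four states. It is also open whether the model-free results extend to the online setting, where each policy generates its own data.
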